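# The Number of Phase Transitions in Mean Field Variational Inference for a Two-Component Gaussian Mixture

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bahraini and Sadeghi view the tempered Gaussian Mixture Model (GMM) as a generalized Curie–Weiss model and attach to it a reduced free energy on Markov matrices. The Curie–Weiss model has one phase transition. We ask how many a correctly specified GMM can have, with two equally likely classes in $\mathbb R^P$ and balanced labelings. For the reduced free energy we find the sharp order: for large $P$ and $T_*$, the maximal number of first-order transitions at temperatures up to $T_*$ is of order $\min\{P^{1/3},T_*^{1/2}\}$. Many transitions also occur without the reduction. For large $P$ there are mixtures for which the large-sample free energy of Mean Field Variational Bayesian Inference (MFVBI), on a sufficiently large compact parameter set, has at least $P^c$ first-order transitions, where $c>0$ is absolute. In our examples the transitions lie in a narrow window of high temperatures.

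**keywords:** Gaussian mixture model, mean field variational inference, free energy, phase transition, equal-weight quadrature

## 1 Introduction

MFVBI approximates the joint posterior of the parameters and labels of a mixture by a product measure. Bahraini and Sadeghi [1] raise this posterior to a power $\beta=1/T$ and study it as a model of statistical mechanics. They group the labelings by their $K\times K$ Markov matrix of confusions with the true classes, average the log-likelihood within each group, and obtain a free energy $\hat\Phi+\psi$ on these matrices. A phase transition in $\beta$, analogous to that of the Curie–Weiss model, is their proposed mechanism for making MFVBI accurate.

The dimension of their order parameter depends only on $K$. A natural strengthening of their analysis would therefore be a phase diagram whose complexity also depends only on $K$. We show that this is impossible already for $K=2$, and we determine by how much it fails.

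Throughout, the data come from two equally likely Gaussian classes in $\mathbb R^P$, and two Gaussians with unrestricted covariances are fitted. The parameters lie in a sufficiently large compact set, the labelings are balanced, and $N\to\infty$ with $P$ fixed. The Markov matrix is then described by the overlap $m\in[-1,1]$ with the true labels, and the free energy of [1] becomes

$$w_T(m)=T\,I(m)+\frac14\sum_{i}\log(1-a_i^2m^2),\qquad I(m)=\sum_\pm\frac{1\pm m}{2}\log(1\pm m).\tag{1}$$

The $P+1$ numbers $a_i\in(-1,1)$ compare the second moments of the two classes. We call $f_{\rm red}(T)=\min_m w_T(m)$ the *reduced free energy*. The actual limiting free energy of MFVBI is a different function $f(T)$, defined in Section 2. Both are concave. A *first-order transition* is a temperature at which the function is not differentiable. The letters $c,C$ denote positive absolute constants.

**Theorem A.** *For every such mixture and every $T_*\ge1$, the function $f_{\rm red}$ has at most $C\min\{P^{1/3},T_*^{1/2}\}$ first-order transitions in $(0,T_*]$.*

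**Theorem B.** *For every $n\ge1$ and $P\ge Cn^3$, there is such a mixture, with zero means and diagonal covariances, for which $f_{\rm red}$ has at least $n$ first-order transitions in $(0,Cn^2]$.*

Thus both exponents in Theorem A are sharp. The next theorem concerns MFVBI itself. Put

$$m_j=\frac14+\frac{j}{4n},\qquad D_j=\Big\{m:|m-m_j|<\frac1{16n}\Big\},\qquad 0\le j\le n.$$

**Theorem C.** *For every sufficiently large $n$ and every $P\ge n^C$, there are such a mixture, with zero means and diagonal covariances, and temperatures $T_0>\dots>T_n$ with the following properties.*

1. *The function $f$ has a first-order transition in each interval $(T_{j+1},T_j)$.*
2. *For each fixed $T\in[T_n,T_0]$, almost surely as $N\to\infty$, the absolute overlap under the optimal mean field approximation concentrates on $\bigcup_jD_j$. For $T=T_j$ it concentrates on $D_j$.*

As the system is cooled, the globally optimal solution therefore climbs a staircase with $n$ jumps, although the data contain only two Gaussian classes.

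The proofs start from the identity

$$I(m)=-\frac12\int_0^1\log(1-a^2m^2)\,\frac{da}{a^2}.$$

The entropy is a superposition of the logarithms that make up the energy. The two nearly cancel when the $a_i$ are nodes of an equal-weight quadrature for the measure $2T\,da/a^2$, and the small difference can then be shaped at will. A quadrature of degree $n$ needs $T\gtrsim n^2$ because of the endpoint $a=1$. It needs about $nT$ nodes because of the pole at $a=0$. This explains both exponents.

Cascades of transitions are familiar in deterministic annealing [2, 3, 4], where they come from the successive splitting of many centres. Here there are only two components, and the data follow the model. Eisele and Ellis [5] showed that a Curie–Weiss model with a suitably chosen interaction can have a sequence of transitions. In our problem the interaction is fixed by the Gaussian likelihood, and the question is what each additional transition costs in dimension. The recent analysis of annealed variational inference in [6] takes a Gaussian mixture as the target density, which gives a different free energy. We know of no earlier result of the type of Theorems A–C.

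The $n^2$ phenomenon for equal-weight quadrature is due to Bernstein [7]. Our existence argument adapts the topological method of Kane [8], and our use of Fejér kernels follows Gilboa and Peled [9]. No theorem of [1] is used.

## 2 Notation for GMM

Let $(\sigma_j,X_j)_{j\le N}$ be independent copies of $(\sigma,X)$. Here $\sigma$ is uniform on $\{\pm1\}$, and given $\sigma$ the vector $X$ is a nondegenerate Gaussian in $\mathbb R^P$. Only the $X_j$ are observed. We use the two conditions of [1] in the following form.

**Condition A.** The parameter $\xi=(\mu_\pm,\Lambda_\pm)$ ranges over the compact set $M$ given by $|\mu_\pm|\le R$ and $d_{RF}(\Lambda_\pm,\mathrm{Id})\le R$, where $d_{RF}$ is the Rao–Fisher distance. The radius $R$ is sufficiently large, depending on the mixture. The prior density $p_0$ is continuous and positive on $M$.

**Condition B.** $N$ is even, and the labels range over $\mathscr Z_0=\{z\in\{\pm1\}^N:\sum_j z_j=0\}$. This is the case $\lambda_0=N/2$ of [1]. On $\mathscr Z_0$ the mixture weights factor out of the posterior, so we omit them.

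With $\omega_g$ the Riemannian volume on $M$, the tempered posterior is

$$d\mathcal P_{N}=Z_N^{-1}\mathcal L_N^{1/T}\,d\omega_g,\qquad \mathcal L_N(\xi,z)=p_0(\xi)\prod_{j}\mathcal N(X_j\mid\mu_{z_j},\Lambda_{z_j}^{-1}).$$

Let $\nu_N$ minimize $D_{KL}(\nu\|\mathcal P_N)$ over product measures on $M\times\mathscr Z_0$. An error $o(N)$ in the minimization is allowed. Define

$$F_N(T)=\frac TN\big(D_{KL}(\nu_N\|\mathcal P_N)-\log Z_N\big),\qquad m(z)=\frac1N\sum_jz_j\sigma_j.$$

Write $\tilde X=(1,X)$ and $Q=\mathbb E\tilde X\tilde X^\top$. A *soft assignment* is a function $s=s(\sigma,X)\in[-1,1]$ with $\mathbb Es=0$. Set

$$W(s)=Q^{-1/2}\,\mathbb E[s\tilde X\tilde X^\top]\,Q^{-1/2},\qquad \mathcal F_T(s)=T\,\mathbb EI(s)+\tfrac14\log\det(\mathrm{Id}-W(s)^2),$$

$$\Psi_T(m)=\inf\{\mathcal F_T(s):\mathbb E[s\mid\sigma]=\sigma m\},\qquad f(T)=\min_m\Psi_T(m).$$

The numbers $a_i$ in (1) are the eigenvalues of $W(\sigma)$. Averaging over all labelings with a given Markov matrix corresponds to the choice $s=\sigma m$, and $\mathcal F_T(\sigma m)=w_T(m)$. This is the large-$N$ form of $\hat\Phi+\psi$ in [1], up to a positive factor and an additive term affine in $T$.

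Every soft assignment satisfies

$$\mathrm{Id}\pm W(s)\succeq c\,(1-\max_i|a_i|)\,\mathrm{Id}.\tag{2}$$

Indeed, let $v$ be a unit vector and $Y=v^\top Q^{-1/2}\tilde X$. Given $\sigma$, the variable $Y$ is Gaussian with second moment at least $\lambda=1-\max|a_i|$. Hence $\Pr(Y^2\le c\lambda)\le1/4$. The weight $1\pm s$ has mean $1$ and is at most $2$, so $\mathbb E[(1\pm s)Y^2]\ge c\lambda/2$.

By (2), $\mathcal F_T$ is uniformly continuous in $L^1$. Mixing $s$ with $\pm\sigma$ changes its overlap from $m$ to any $m'$ at $L^1$ cost $|m-m'|$. So $\Psi_T(m)$ is jointly continuous. It is also even in $m$ and concave in $T$.

**Proposition 1.** *Fix $T>0$. Almost surely $F_N(T)\to f(T)+b-T\log2$, where $b$ depends only on the mixture. Under both $\nu_N$ and $\mathcal P_N$, the overlap $m(z)$ concentrates on the set of minimizers of $\Psi_T$.*

The proof is a standard counting argument, given in the Appendix.

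We regard even functions of $m$ also as functions of $x=m^2$. Put $y_i=a_i^2$, let $d\rho=dy/(2\sqrt y)$ on $[0,1]$, and define

$$G(x)=\int\frac{d\rho(y)}{1-xy}=\frac{\operatorname{artanh}\sqrt x}{\sqrt x},\qquad \Gamma(x)=\frac12\sum_i\frac{y_i}{1-xy_i}.$$

Then

$$\frac{dw_T}{dx}=\frac12\big(TG(x)-\Gamma(x)\big).\tag{3}$$

We also use the Fejér polynomial $S_l$, defined by $S_l(\cos^2\theta)=\big(\sin l\theta/(l\sin\theta)\big)^2$. It has degree $l-1$, $S_l(1)=1$, and $S_l\ge1$ on $[1,\infty)$. On $[0,1]$,

$$0\le S_l(y)\le\min\Big\{1,\frac1{l^2(1-y)}\Big\},\qquad|S_l'(y)|\le2l^2.\tag{4}$$

## 3 Phase Transitions of the Reduced Free Energy

In this section primes denote derivatives in $x$. We may assume that some $y_i$ is nonzero. Put $p=P+1$, $\Xi=2+\min\{p,T_*\}$ and $\Theta=\Gamma/G$. By (3), a point $x\in(0,1)$ is critical for $w_T$ exactly when $\Theta(x)=T$.

**Lemma 2.** *The first-order transitions $T\le T_*$ correspond to disjoint intervals $(x_-,x_+)\subset(0,1)$. For each of them $\Theta(x_+)=T$, the derivative $\Theta'$ has a zero in $(x_-,x_+)$, and $x_-\le1-c\,\Xi^{-2}$.*

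*Proof.* At a transition $w_T$ has more than one minimizer in $x$. Let $x_-$ and $x_+$ be the smallest and the largest. Since $G(x)\to\infty$ as $x\to1$, we have $x_+<1$ and $\Theta(x_+)=T$. Since $I$ is increasing, minimizers do not increase with $T$, so the intervals are disjoint. Rolle's theorem gives a point of $(x_-,x_+)$ where $\Theta=T$, and then a zero of $\Theta'$.

Suppose that $\delta=1-x_-\le c\,\Xi^{-2}$ with $c$ small. From $w_T(x_-)\le w_T(0)=0$ and $I\ge x/2$ we get $T\le p\log(1/\delta)$. Hence $T\le\Xi\log(1/\delta)$, and

$$\frac{y_i}{1-x_-y_i}\le2\Gamma(x_-)=2TG(x_-)\le C\,\Xi\log^2(1/\delta)\qquad\text{for all }i.$$

The right side is less than $1/(2\delta)$, so the same bound, doubled, holds at every $x\in[x_-,1)$. On that interval,

$$\frac{\Gamma'}{\Gamma}\le\max_i\frac{y_i}{1-xy_i}\le C\,\Xi\log^2(1/\delta),\qquad\frac{G'}{G}\ge\frac{c}{\delta\log(1/\delta)}.$$

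Thus $\Theta'<0$ on $[x_-,1)$, which is a contradiction. ∎

Call $[1-0.99^{j},\,1-0.99^{j+1}]$, $j\ge0$, the $j$-th *block*.

**Lemma 3.** *If the $j$-th block contains $n$ of these intervals, then, with $\delta_j=0.99^j$,*

$$n\le C\log\Xi+C\min\big\{(T_*\delta_j)^{1/2},\ p^{1/3}\delta_j^{1/6}+p^{1/4}\big\}.$$

*Proof.* Let $x_0$ be the right endpoint of one of the intervals. Put $T=\Theta(x_0)\le T_*$ and $\delta=1-x_0\asymp\delta_j$. By Lemma 2, $G(x_0)\le C\log\Xi$. We may assume that $n$ exceeds a large multiple of $\log\Xi$.

*Step 1: many transitions force a quadrature formula.* Put $v=(x-x_0)/\delta$ and $t(y)=\delta y/(1-x_0y)\in[0,1]$, so that

$$\frac1{1-xy}=\frac1{1-x_0y}\cdot\frac1{1-vt}.$$

For complex $|v|\le1/2$, the last factor has modulus at most $2$ and real part at least $2/3$. Hence $|\Theta|\le3T$ there, and $|d\Theta/dv|\le12T$ for $|v|\le1/4$.

The function $d\Theta/dv$ has $n$ zeros in $|v|\le1/99$. Dividing them out and using the maximum principle gives $|d\Theta/dv|\le12T\,3^{-n}$ for $|v|\le1/20$. On this disc, therefore,

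$$|\Gamma-TG|\le2TG(x_0)\,3^{-n}.$$

Apply Cauchy's estimate to the coefficient of $v^r$, multiply by $2\delta$, and change variables from $y$ to $t$. With $t_i=t(y_i)$ and $\varpi(t)=(t(\delta+x_0t))^{-1/2}$, we get

$$\Big|\sum_it_i^{r+1}-T\delta\int_0^1t^r\varpi\,dt\Big|\le4T\delta\,G(x_0)\,3^{-n}20^r.$$

A polynomial $q=\sum q_rt^r$ of degree at most $3l$ satisfies $\sum|q_r|20^r\le C^l\max_{[0,1]}|q|$. So for $l=\lfloor cn\rfloor$, with $c$ small,

$$\Big|\sum_it_i\,q(t_i)-T\delta\int_0^1q\,\varpi\,dt\Big|\le T\delta\,e^{-l}\max_{[0,1]}|q|\qquad(\deg q\le3l).\tag{5}$$

By our assumption on $n$, the integer $l$ is large and $l\ge\log\Xi$.

*Step 2: the endpoint $t=1$.* We have $1\le\varpi\le1/t$ and $\int\varpi=2G(x_0)\le Cl$. By (4), $\int S_l^2\varpi\le Cl^{-2}$ and $\int S_l^3\varpi\ge cl^{-2}$. Hence (5) gives

$$\sum_it_iS_l(t_i)^2\le CT\delta\,l^{-2},\qquad\sum_it_iS_l(t_i)^3\ge cT\delta\,l^{-2}.$$

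So some $t_i$ has $S_l(t_i)\ge c$, and then $t_i\ge1/2$ by (4). Keeping only this term in the first sum yields

$$T\delta\ge cl^2.\tag{6}$$

*Step 3: the endpoint $t=0$.* Take $q(t)=(1-S_l(1-t))/t$. By (4), $0\le tq\le1$ and $q\le2l^2$, while $tq\ge1/2$ for $t\ge2/l^2$. Integrating over $[2/l^2,4/l^2]$ in (5) and using (6),

$$p\ge\sum_it_iq(t_i)\ge\frac{cT\delta\,l}{\sqrt{\delta+l^{-2}}}\ge c\min\{l^3\delta^{-1/2},\,l^4\}.$$

Together with (6), this proves the lemma. ∎

## 4 Covariance Spectra with Prescribed Free Energy

The function

$$\varphi(x)=\frac{1-\sqrt{1-x}}{1+\sqrt{1-x}}$$

maps $\mathbb C\setminus[1,\infty)$ conformally onto the unit disc, with inverse $x=4\varphi/(1+\varphi)^2$. Put $\Omega_r=\{x:|\varphi(x)|<1-r\}$. The map $x\mapsto1/x$ sends $\partial\Omega_r$ to an ellipse $\mathcal C_r$ with foci $0$ and $1$.

Let $k$ be a large integer, and define $x_*\in(0,1)$ by $\varphi(x_*)=1-3/k$. The curves $\partial\Omega_{1/k}$, $\partial\Omega_{2/k}$ and $\partial\Omega_{3/k}$ are at mutual distance at least $ck^{-2}$. The identity $1-x\cos^2(\theta/2)=(1-\varphi e^{\mathrm i\theta})(1-\varphi e^{-\mathrm i\theta})/(1+\varphi)^2$ gives

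$$|x|\le4k^2,\qquad|1-xy|\ge\tfrac14k^{-2}\qquad(x\in\Omega_{1/k},\ 0\le y\le1).\tag{7}$$

Write $\|q\|=\int|q|\,d\rho$. We use three classical bounds for polynomials of degree at most $4k$:

$$\int_0^1|q'|\,dy\le Ck^2\|q\|,\qquad\max|q|\le Ck^2\|q\|,\qquad\max|q'|\le Ck^4\|q\|.\tag{8}$$

The maxima are over the closed interior of $\mathcal C_{3/k}$. The first bound is the $L^1$ Markov inequality [10]. The other two follow on $[0,1]$ from Markov's inequality, and extend to the ellipse by the Bernstein–Walsh inequality.

Let $\rho_j$ be the $j$-point Gauss rule for $\rho$. It is a positive measure, exact in degree $2j-1$. Its nodes are the squares of the positive zeros of the Legendre polynomial of degree $2j$.

Set $\alpha=1-c_1k^{-2}$ with $c_1$ small. By Bruns' inequalities [11, Theorem 6.21.2], the nodes of $\rho_k$ and $\rho_{2k}$ lie in $[1-\alpha,\alpha]$. By (8) we may also arrange that

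$$\int_\alpha^1|q|\,d\rho\le\tfrac14\|q\|\qquad(\deg q\le4k).\tag{9}$$

There is an absolute $\gamma\in(0,1)$ with $S_k\le1-\gamma$ on $[0,\alpha]$. Define

$$\bar\rho=\Big(1-\frac\gamma2\Big)\rho_k+\frac\gamma2\,\rho_{2k},\qquad\tau=C_1k^2,\qquad p=\Big\lceil2\tau\int y^{-1}d\bar\rho\Big\rceil,$$

where $C_1$ is large. By exactness and (4),

$$\int\frac{d\bar\rho}y\le\frac1\gamma\int\frac{1-S_k(1-y)}y\,d\rho\le\frac1\gamma\int\min\{2k^2,y^{-1}\}\,d\rho\le Ck.$$

Thus $p\le Ck^3$. From now on, $w_t$ denotes the function (1) built from a vector $\mathbf y\in[0,\alpha]^p$, with $a_i=\sqrt{y_i}$.

**Proposition 4.** *There is an absolute $C_0$ such that the following holds for large $k$. For $\mathbf y\in[0,\alpha]^p$, let $h_{\mathbf y}$ be holomorphic on $\Omega_{1/k}$ and real on the real axis, with $|h_{\mathbf y}|\le k^{-C_0}$. Suppose that $h_{\mathbf y}(x)$ is jointly continuous. Then for some $\mathbf y$, the remainder $r=w_\tau-h_{\mathbf y}+h_{\mathbf y}(0)$ satisfies*

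$$r\ge0\ \text{ on }[0,x_*],\qquad r\le\tau4^{-k}\ \text{ on }[0,1/3],$$

*and $w_\tau$ is increasing on $[x_*,1]$.*

*Proof.* Exponents denoted by $C$ do not depend on $C_0$. Define

$$\ell_{\mathbf y}(q)=\frac1{2\pi\mathrm i}\oint_{\mathcal C_{2/k}}q(\zeta)\,\frac2\tau h_{\mathbf y}'(1/\zeta)\,\frac{d\zeta}\zeta.$$

This functional is real on real polynomials and continuous in $\mathbf y$. Cauchy's estimate gives

$$|\ell_{\mathbf y}(q)|\le k^{C-C_0}\max_{\mathcal C_{2/k}}|q|.\tag{10}$$

For $\kappa_x(y)=1/(1-xy)$ and $0<x\le x_*$, Cauchy's formula gives $\ell_{\mathbf y}(\kappa_x)=2h_{\mathbf y}'(x)/\tau$. Put $\rho_{\mathbf y}=(2\tau)^{-1}\sum_iy_i\delta_{y_i}$.

*Step 1: there is $\mathbf y$ such that*

$$\int q\,d\rho_{\mathbf y}=\int q\,d\bar\rho-\ell_{\mathbf y}(q)\qquad(\deg q\le3k).\tag{11}$$

This step adapts Kane's method [8]. Given a real polynomial $q$ of degree at most $3k$, put

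$$b=\max_{[0,\alpha]}yq(y)\ge0,\qquad F(y)=b-yq(y),\qquad V(y)=\int_0^y(|F'|+1).$$

Then $F\ge0$ on $[0,\alpha]$, and $F$ has a zero $y^*$ there. Define $y_1=0$ and $V(y_{i+1})=V(y_i)+F(y_i)$. If $y_i\le y^*$, then $F(y_i)\le V(y^*)-V(y_i)$, so $y_{i+1}\le y^*$.

The vector $\mathbf y(q)=(y_1,\dots,y_p)$ therefore lies in $[0,\alpha]^p$, and it depends continuously on $q$. Telescoping and (8) give

$$\sum_{i\le p}F(y_i)\le V(\alpha)\le Ck^2\|F\|+1.$$

On the other hand, exactness of $\rho_{2k}$ and (9) give

$$\int\frac Fy\,d\bar\rho\ge\frac\gamma2\int F\,d\rho_{2k}=\frac\gamma2\int F\,d\rho\ge\frac\gamma4\|F\|.$$

Since $q(y)=(F(0)-F(y))/y$, (8) gives $|q|\le Ck^4\|F\|$ inside $\mathcal C_{3/k}$. By (10), $2\tau|\ell_{\mathbf y}(q)|\le\|F\|$ when $C_0$ is large. Hence, for $\mathbf y=\mathbf y(q)$,

$$\begin{aligned}2\tau\Big(\int q\,d(\rho_{\mathbf y}-\bar\rho)+\ell_{\mathbf y}(q)\Big)&=b\Big(p-2\tau\int\frac{d\bar\rho}y\Big)-\sum_iF(y_i)+2\tau\int\frac Fy\,d\bar\rho+2\tau\ell_{\mathbf y}(q)\\&\ge\Big(\frac{\gamma\tau}2-Ck^2-1\Big)\|F\|-1.\end{aligned}$$

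If $C_1$ is large, this is positive for all $q$ on a sufficiently large sphere. The map $q\mapsto\rho_{\mathbf y(q)}-\bar\rho+\ell_{\mathbf y(q)}$, from the space of polynomials to its dual, is thus continuous and points outward on that sphere. By Brouwer's theorem it has a zero. This proves (11). Fix this $\mathbf y$ and write $\ell=\ell_{\mathbf y}$.

*Step 2: the sign of the remainder.* Fix $x\in(0,1)$ and put $\bar y=1/x$. Let $q_k$ be the monic polynomial whose zeros are the nodes of $\rho_k$. Define

$$\Pi=\frac{q_k^2}{q_k(\bar y)^2},\qquad H=(1-\Pi)\kappa_x,\qquad U=\frac1\gamma\Big(1-\frac{S_k}{S_k(\bar y)}\Big)\kappa_x,\qquad J=\int\Pi\kappa_x\,d\rho\ge\|\Pi\|.$$

Both $H$ and $U$ are polynomials, of degrees at most $2k-1$ and $k-2$. We have $\kappa_x\le U$ on $[0,\alpha]$ and $0\le U\le\kappa_x/\gamma$ on $[0,1]$. By (3), and by (11) applied to $H$,

$$\frac2\tau\frac{dw_\tau}{dx}=\int\kappa_x\,d(\rho-\rho_{\mathbf y})=\ell(H)+J-\int\Pi\kappa_x\,d\rho_{\mathbf y}.$$

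The polynomial $\Pi U$ vanishes at the nodes of $\rho_k$. So (11), (8) and (10) give

$$0\le\int\Pi\kappa_x\,d\rho_{\mathbf y}\le\int\Pi U\,d\rho_{\mathbf y}=\frac\gamma2\int\Pi U\,d\rho-\ell(\Pi U)\le\frac58J.$$

Consequently

$$\frac38J\le\frac2\tau\frac{dw_\tau}{dx}-\ell(H)\le J.\tag{12}$$

Suppose that $x\le x_*$. Then $\ell(H)=2h_{\mathbf y}'(x)/\tau-\ell(\Pi\kappa_x)$. On $\mathcal C_{2/k}$ we have $|\kappa_x|\le k^C$, so $|\ell(\Pi\kappa_x)|\le J/8$ by (8) and (10). Thus (12) gives $0\le r'(x)\le\tau J$. If moreover $x\le1/3$, then $\bar y\ge3$, so $\Pi\le4^{-k}$ on $[0,1]$ and $J\le\frac32\,4^{-k}$. Integrating from $r(0)=0$ proves both bounds on $r$.

Suppose that $x\ge x_*$. Then $\bar y$ lies in the closed interior of $\mathcal C_{3/k}$. Since

$$H(y)=\bar y\,\frac{\Pi(\bar y)-\Pi(y)}{\bar y-y},$$

(8) gives $|H|\le Ck^4J$ there. Hence $|\ell(H)|\le J/8$, and (12) shows that $w_\tau$ is increasing. ∎

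## 5 Free Energy of MFVBI for a Repeated Spectrum

Proposition 4 allows the target function to depend on the spectrum. We use this freedom to cancel the difference between the actual and the reduced free energy. The barriers in our examples will be exponentially small, so a bound on the size of that difference is not enough. We show that it is holomorphic, up to a much smaller error.

Let $\delta=k^{-C_4}$, where $C_4$ is a large integer, and let $L=k^2\delta^{-2}$. For $P\ge pL$ and $\mathbf y\in[0,\alpha]^p$, consider the mixture

$$X\mid\sigma\sim\mathcal N\big(0,\ \mathrm{Id}+\sigma\operatorname{diag}(a_1\mathrm{Id}_L,\dots,a_p\mathrm{Id}_L,0)\big),\qquad a_i=\sqrt{y_i}.\tag{13}$$

Here $Q=\mathrm{Id}$. In this section, exponents denoted by $C$ do not depend on $C_4$.

**Proposition 5.** *For large $k$ there are functions $\Delta_{\mathbf y}$, holomorphic on $\Omega_{1/k}$, real on the real axis and jointly continuous in $(\mathbf y,x)$, with $\Delta_{\mathbf y}(0)=0$ and $|\Delta_{\mathbf y}|\le k^C\sqrt\delta$, such that for $|t-\tau|\le1$ the mixture (13) satisfies*

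$$\big|L^{-1}\Psi_{Lt}(m)-w_t(m)-\Delta_{\mathbf y}(m^2)\big|\le k^C\sqrt\delta\,|t-\tau|+e^{-ck^2}\qquad(m^2\le x_*),\tag{14}$$

$$L^{-1}\Psi_{Lt}(m)\ge w_t(m)-k^C\sqrt\delta\qquad(|m|\le1).\tag{15}$$

*Proof. Step 1: symmetrization.* Let $X^1,\dots,X^p\in\mathbb R^L$ be the coordinate blocks of $X$. For a soft assignment $s$, put $\bar s=\mathbb E[s\mid\sigma,|X^1|,\dots,|X^p|]$. It has the same overlap as $s$, and

$$W(\bar s)=\operatorname{diag}(0,b_1\mathrm{Id}_L,\dots,b_p\mathrm{Id}_L,0),\qquad b_i=L^{-1}\mathbb E[s|X^i|^2].$$

Let $\mathcal E(W)=\frac14\log\det(\mathrm{Id}-W^2)$. Its gradient at $W(\bar s)$ is a combination of the $p$ block projections, so it is orthogonal to $W(s)-W(\bar s)$. By (2), its Hessian is bounded by $Ck^4$ on the segment between these two matrices.

For symmetric $A$ we have $\operatorname{Var}(\tilde X^\top A\tilde X\mid\sigma)\le C\|A\|_F^2$. Since $\mathbb E[s-\bar s\mid\sigma]=0$, duality gives $\|W(s)-W(\bar s)\|_F\le C\|s-\bar s\|_2$. Finally $I''\ge1$, where derivatives of $I$ are now taken in $m$. Therefore

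$$\mathcal F_{Lt}(s)-\mathcal F_{Lt}(\bar s)\ge\Big(\frac{Lt}2-Ck^4\Big)\|s-\bar s\|_2^2\ge0.$$

We may thus assume $s=\bar s$.

*Step 2: truncation.* Put $\chi_i=|X^i|^2/(L(1+\sigma a_i))-1$. The joint law of $\sigma$ and the $\chi_i$ does not depend on $\mathbf y$, so we use one probability space for all $\mathbf y$. Write $\sigma s=m+v$, where $\mathbb E[v\mid\sigma]=0$. Then

$$b_i=a_im+\mathbb E[v(\sigma+a_i)\chi_i].$$

Let $\chi_i^\circ$ be $\chi_i$ clipped to $[-\delta,\delta]$, and put $\zeta_i=(\sigma+a_i)\chi_i^\circ$. The chi-square tail bound gives $\mathbb E|\chi_i-\chi_i^\circ|\le Ce^{-cL\delta^2}=Ce^{-ck^2}$. So, up to an error $e^{-ck^2}$, the quantity $L^{-1}\Psi_{Lt}(m)$ is the infimum of

$$\mathcal G_t(m,v)=t\,\mathbb EI(m+v)+\frac14\sum_i\log(1-b_i(v)^2),\qquad b_i(v)=a_im+\mathbb E[v\zeta_i],$$

over all $v$ with $\mathbb E[v\mid\sigma]=0$ and $|m+v|\le1$.

Since $|\zeta_i|\le2\delta$, Jensen's inequality gives (15). The Hessian in $v$ of the second term is at most $k^C\delta^2$ in $L^2$ norm, so $\mathcal G_t(m,\cdot)$ is convex.

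*Step 3: analytic continuation.* Let $m$ be complex with $m^2\in\Omega_{1/k}$. By (7), $|m|\le2k$, and the points $m$ and $a_im$ are at distance at least $ck^{-3}$ from $(-\infty,-1]\cup[1,\infty)$. Within half that distance of these points, $I$ and $b\mapsto\log(1-b^2)$ are holomorphic. They and their first three derivatives are bounded there by $k^C$.

Write $[u]_0=u-\mathbb E[u\mid\sigma]$. Since $I''(m)=1/(1-m^2)$, the critical point equation for $v$ is

$$v=(1-m^2)\Big[\frac1{2t}\sum_i\frac{b_i(v)\,\zeta_i}{1-b_i(v)^2}-\big(I'(m+v)-I'(m)-I''(m)v\big)\Big]_0.$$

Consider the ball $\{v=[v]_0,\ \|v\|_\infty\le\sqrt\delta\}$ in complex $L^\infty$. On it, the right side has norm at most $k^C\delta$ and Lipschitz constant at most $k^C\sqrt\delta$. For large $C_4$ it is a contraction of the ball.

Its fixed point $v_t(m)$ is a uniform limit of the iterates started at $0$. It is therefore holomorphic and odd in $m$, real for real $m$, and jointly continuous in $(\mathbf y,m)$. The even function $\mathcal G_t(m,v_t(m))-w_t(m)$ defines a holomorphic function $\Delta_{\mathbf y,t}$ of $x\in\Omega_{1/k}$. It vanishes at $0$ and is bounded by $k^C\sqrt\delta$.

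For real $m$ with $m^2\le x_*$, convexity shows that $v_t(m)$ is the global minimizer. In particular, $\Delta_{\mathbf y,t}(m^2)$ is the minimum of $\mathcal G_t(m,v)-w_t(m)$ over the real ball. Hence

$$|\Delta_{\mathbf y,t}-\Delta_{\mathbf y,\tau}|\le|t-\tau|\sup_{\|v\|_\infty\le\sqrt\delta}|\mathbb EI(m+v)-I(m)|\le k^C\sqrt\delta\,|t-\tau|.$$

Taking $\Delta_{\mathbf y}=\Delta_{\mathbf y,\tau}$ proves (14). ∎

## 6 Main Theorems

### 6.1 The upper bound

*Proof of Theorem A.* By Lemma 2, the left endpoints of the intervals lie in the first $O(\log\Xi)$ blocks. The intervals are disjoint, so only $O(\log\Xi)$ of them fail to lie within one block. Summing Lemma 3 over the blocks bounds the number of transitions by

$$C\log^2\Xi+C\min\{T_*^{1/2},\ P^{1/3}+P^{1/4}\log\Xi\}\le C\min\{T_*^{1/2},P^{1/3}\}.\qquad∎$$

### 6.2 A staircase

We may assume that $n$ is large. Put $\varphi_j=\varphi(m_j^2)$, and define the Blaschke product

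$$B(x)=\prod_{j=0}^n\frac{\varphi(x)-\varphi_j}{1-\varphi_j\varphi(x)}.$$

For $m\in[0,1]$, the $j$-th factor of $B(m^2)$ has modulus at least $c|m-m_j|$. If $m\notin\bigcup_jD_j$, the $i$-th nearest of the points $m_j$ is at distance at least $i/(16n)$. So there is an absolute $C_2\ge1$ such that, with $\varepsilon=e^{-C_2n}$,

$$B^2\ge20\varepsilon\quad\text{outside }\bigcup_jD_j.\tag{16}$$

Take $k=C_3n$, with the integer $C_3$ so large that $4^{-k}\le\varepsilon e^{-n}$ and $B(x_*)\ge0.9$. The second requirement can be met because each factor at $x_*$ is at least $1-6/k$. Define

$$\eta=k^{-C_0-1},\qquad h=\eta\,(B^2+\varepsilon I^2),\qquad t(\vartheta)=\tau-2\eta\varepsilon\vartheta\quad(|\vartheta|\le1).$$

On $\Omega_{1/k}$ we have $|B|\le1$, and $|I|\le k^C$ by (7). Hence $|h|\le2\eta$ there.

**Lemma 6.** *Let $\Upsilon_\vartheta(m)$ be continuous on $[-1,1]\times[0,1]$ and concave in $\vartheta$. Put $\Upsilon^0_\vartheta=B^2+\varepsilon(I^2-2\vartheta I)$, and suppose that*

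- *$\Upsilon_\vartheta\ge\Upsilon^0_\vartheta-\varepsilon n^{-3}$ for $m^2\le x_*$;*
- *$\Upsilon_\vartheta\le\Upsilon^0_\vartheta+\varepsilon n^{-3}$ for $m^2\le1/3$;*
- *$\Upsilon_\vartheta\ge1/2$ for $m^2\ge x_*$.*

*Then all minimizers of $\Upsilon_\vartheta$ lie in $\bigcup_jD_j$, and for $\vartheta=I(m_j)$ they lie in $D_j$. Moreover, $\min_m\Upsilon_\vartheta(m)$ has a point of nondifferentiability in each interval $(I(m_j),I(m_{j+1}))$.*

*Proof.* We have $|I^2-2\vartheta I|\le2$. So $\Upsilon_\vartheta(m_0)\le3\varepsilon$, while $\Upsilon_\vartheta\ge17\varepsilon$ outside $\bigcup_jD_j$ by (16). This proves the first claim.

For $\vartheta=I(m_j)$, comparison with $m_j$ shows that every minimizer satisfies $(I(m)-I(m_j))^2\le2n^{-3}$. Convexity of $I$ gives $|I(m)-I(m_j)|\ge|m-m_j|/8$. Hence $m\in D_j$.

Consider the set of $\vartheta\in[I(m_j),I(m_{j+1})]$ with a minimizer to the left of $(m_j+m_{j+1})/2$, and the set with a minimizer to the right. These sets are closed, nonempty, and cover the interval. So some interior $\vartheta$ has minimizers $m,m'$ on both sides. They lie in different sets $D_i$, so $|I(m)-I(m')|\ge c/n$.

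On $[-1,1]$, the concave function $\vartheta\mapsto\Upsilon_\vartheta(m)$ is within $\varepsilon n^{-3}$ of an affine function with slope $-2\varepsilon I(m)$. Its supergradients at our $\vartheta\in[0,1/2]$ are therefore within $4\varepsilon n^{-3}$ of that slope. They are also supergradients of $\min\Upsilon_\vartheta$. The same holds for $m'$, so the minimum has two different supergradients. ∎

### 6.3 The examples

*Proof of Theorem B.* Apply Proposition 4 with $h_{\mathbf y}=h$, and put $\Upsilon_\vartheta=(w_{t(\vartheta)}+h(0))/\eta$. For $x\le x_*$,

$$\Upsilon_\vartheta=\Upsilon_\vartheta^0+r/\eta.$$

Since $\tau4^{-k}/\eta\le\varepsilon n^{-3}/2$ for large $n$, the first two hypotheses of Lemma 6 hold. For $x\ge x_*$, monotonicity of $w_\tau$ gives $\Upsilon_\vartheta\ge B(x_*)^2-2\varepsilon\ge1/2$.

Lemma 6 yields $n$ transitions of $\min_mw_t$, all with $t\le\tau\le Cn^2$. The function $w_t$ comes from the mixture (13) with $L=1$, which exists in every dimension $P\ge p$, and $p\le Cn^3$. ∎

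*Proof of Theorem C.* Choose $C_4$ so that the quantity $k^C\sqrt\delta$ in Proposition 5 is at most $\min\{\eta,n^{-3}\}/10$. Apply Proposition 4 with

$$h_{\mathbf y}=h-\Delta_{\mathbf y}.$$

For the resulting $\mathbf y$, take the mixture (13) and put $\Upsilon_\vartheta=(L^{-1}\Psi_{Lt(\vartheta)}+h(0))/\eta$. For $x\le x_*$ we have $w_\tau+\Delta_{\mathbf y}=h-h(0)+r$. Since $|t(\vartheta)-\tau|\le2\eta\varepsilon$, (14) gives

$$\Big|\Upsilon_\vartheta-\Upsilon_\vartheta^0-\frac r\eta\Big|\le\frac{\varepsilon n^{-3}}5+\frac{e^{-ck^2}}\eta\le\frac{\varepsilon n^{-3}}2.$$

For $x\ge x_*$, (15) and monotonicity of $w_\tau$ give $\Upsilon_\vartheta\ge B(x_*)^2-2\varepsilon-1/5\ge1/2$.

Lemma 6 therefore applies. Set $T_j=L\,t(I(m_j))$. The first assertion follows at once, and the second follows from Proposition 1. The dimension required is $pL\le n^C$. ∎

**Remark (common covariance).** If the two true covariances are equal, then $W(\sigma)$ has eigenvalues $\pm a$ and zeros. For $a\ne0$, the function $1/\Theta$ is proportional to $(1-a^2x)G(x)$. Its Taylor coefficients $\frac1{2j+1}-\frac{a^2}{2j-1}$, $j\ge1$, change sign at most once. By Descartes' rule and Lemma 2, $f_{\rm red}$ has at most one first-order transition.

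**Remark (unbalanced labelings).** Theorem B does not depend on the balance constraint. Use each of $a_i$ and $-a_i$ once, which doubles the dimension and the transition temperatures. Let a Markov matrix give the fitted components weights $\pi_\pm$ and mean true labels $m_\pm$. Up to a term affine in $T$, its reduced free energy is

$$\sum_\pm\pi_\pm w_T(m_\pm)+(T-1)\sum_\pm\pi_\pm\log\pi_\pm,$$

where $w_T$ is built from the doubled spectrum. For $T>1$, a balanced matrix minimizes both terms simultaneously.

## 7 Conclusion

The reduction of the GMM to Markov matrices gives an order parameter of bounded dimension, but it does not give a phase diagram of bounded complexity. With two equally likely classes and balanced labelings, the reduced free energy can have of order $P^{1/3}$ first-order transitions, and no more. The actual free energy of MFVBI can have polynomially many in $P$.

Our examples are finely tuned, and their transitions lie in a window of width $e^{-cn}$. For the reduced free energy, Theorem A shows that they must reach temperatures of order $n^2$. We have not optimized the exponent in Theorem C, and we prove no upper bound for $f$. Whether $1/3$ is also the right exponent for $f$ remains open, as does the extension of Theorems A and C to unbalanced labelings.

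## Appendix. The large-sample limit

*Proof of Proposition 1.* Define

$$e(\xi,s)=-\mathbb E\sum_\pm\frac{1\pm s}2\log\mathcal N(X\mid\mu_\pm,\Lambda_\pm^{-1}).$$

If $\mathbb Es=0$, this is minimized by the means and covariances of the data law weighted by $1\pm s$. By (2), these lie in the interior of $M$ for all $s$ once $R$ is large. The covariances have determinants $\det Q\,\det(\mathrm{Id}\pm W(s))$. So the minimum is $\frac14\log\det(\mathrm{Id}-W(s)^2)+b$ for a constant $b$.

Fix $\epsilon>0$. Partition $\{\pm1\}\times\mathbb R^P$ into finitely many cells of positive probability, with $\sigma$ constant on each, such that

$$\mathbb E\big\|\tilde X\tilde X^\top-\mathbb E[\tilde X\tilde X^\top\mid\text{cell}]\big\|\le\epsilon.$$

Group the labelings by their averages over the data in each cell. There are polynomially many groups, and each defines a cellwise constant function $s$.

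The Gaussian log-density is linear in $\tilde X\tilde X^\top$, with coefficients bounded on $M$. By the strong law of large numbers and Stirling's formula, almost surely and uniformly in $\xi$ and $z$,

$$-\tfrac1N\log\mathcal L_N(\xi,z)=e(\xi,s)+O(\epsilon)+o(1),\qquad\mathbb Es=o(1),\qquad m(z)=\mathbb E[\sigma s]+o(1).$$

Moreover, the group has $\exp\{N(\log2-\mathbb EI(s)+o(1))\}$ elements. Sum over the groups and let $\epsilon\to0$. For every closed $E\subset[-1,1]$ this gives

$$\liminf_N\,-\frac TN\log\big(Z_N\,\mathcal P_N(m(z)\in E)\big)\ge\min_E\Psi_T+b-T\log2.\tag{17}$$

Conversely, take any soft assignment $s$. Averaging it over the cells does not increase $\mathbb EI(s)$ and changes $e$ by $O(\epsilon)$. The averaged function is within $o(1)$ of the function of some group of balanced labelings. Take the product of the uniform measure on this group and the normalized volume on a small ball around the optimal $\xi$. This trial measure shows that

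$$\limsup_NF_N(T)\le f(T)+b-T\log2.$$

Since $F_N\ge-\frac TN\log Z_N$, (17) with $E=[-1,1]$ shows that both quantities converge to this value. In particular $D_{KL}(\nu_N\|\mathcal P_N)=o(N)$.

If $E$ contains no minimizer of $\Psi_T$, then (17) gives $\mathcal P_N(m(z)\in E)\le e^{-\lambda N}$ for some $\lambda>0$ and all large $N$. The entropy inequality then yields

$$\nu_N(m(z)\in E)\le\frac{D_{KL}(\nu_N\|\mathcal P_N)+\log2}{\lambda N}\to0.\qquad∎$$
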